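# Near-Optimal Real-Resource Strategies under Several Hard Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the control of deliberation when several resources are limited at once. In the model of Einav and Fehling, independent, repeatable, uninterruptible methods are run until the strategy halts or a budget is exceeded. Their dynamic program needs a table entry for every vector of remaining resources. For $d$ resources and explicitly listed distributions, we construct in time $N^{O(d/\varepsilon)}$ a randomized strategy that secures a $1-\varepsilon$ fraction of the optimal expected saving over immediate action. Here $N$ is the binary length of the input. No budget is relaxed, and a single run may consume any share of a budget. The same bound holds for finite budgeted Markov decision processes whose steps are optional and whose nonnegative gains do not increase with past consumption. For that class, with $d\ge2$ and gains given by an oracle, the exponent is optimal up to a constant factor.

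## 1 Introduction

An agent that deliberates before it acts usually spends several resources, such as time, energy and bandwidth. The amounts are uncertain, and exhausting any one of them ends the deliberation.

Einav and Fehling [7] modeled deliberation as a sequence of runs of independent, uninterruptible methods, followed by execution of the best solution found. They computed optimal strategies for one resource in pseudopolynomial time, and noted that each further resource adds a dimension to their table. The size of that table is proportional to the product of the budgets, so consulting a strategy is cheap but constructing it can cost far more than the deliberation it controls.

Our goal is to replace the table by one of polynomial size while keeping every budget exact. Neither of the usual techniques does this. Rounding the consumption requires enlarged budgets. Approximating the value function by a short staircase works in one dimension, but a monotone function of two variables can have exponentially many incomparable corners.

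We show that a controller needs to remember only $O(d/\varepsilon)$ of its past expenditures exactly. It can merge all the others into a low-precision randomized counter. To prove this, we take an arbitrary strategy and replace a small random fraction of its runs by simulations. The resources saved pay for the imprecision of the counter, and few of the remaining runs are large compared with the amount saved.

The result is an algorithm that obtains a $1-\varepsilon$ fraction of the optimal expected saving in time $N^{O(d/\varepsilon)}$ (Theorem 6.1). Up to a constant factor, this is the exponent of the classical scheme for *deterministic* $d$-dimensional knapsack [8]. To our knowledge, it is the first polynomial-time approximation scheme for adaptive stochastic packing with two or more exact budgets and arbitrary listed consumption distributions.

We prove the result for a general class of processes with optional steps (Theorem 5.2). For any fixed number of resources, this gives approximation schemes for bandits with knapsacks with known distributions, for stochastic knapsack in a fixed order, and for accepting or rejecting Markovian requests. The class does not cover methods that may be used only once and in any order.

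Section 2 gives an example and Section 3 defines the problem. Section 4 constructs the compressed table, and Section 5 proves that it is nearly optimal. Section 6 applies it to generate-and-test strategies. Section 7 gives lower bounds, Section 8 reviews earlier work, and Section 9 concludes.

## 2 Motivating Example

A rover must find a route to shelter. It has 1000 units of time and 1000 units of charge for planning. One planner consumes $(501,499)$ per run and another consumes $(499,501)$. Every run finds a route with probability $1/2$.

Running each planner once succeeds with probability $3/4$. If the consumption is rounded up to multiples of ten, only one run appears to fit. If it is rounded to the nearest ten, two runs of the first planner appear to fit, although the second run will be cut off. Either error lowers the probability of success to $1/2$. Some expenditures must therefore be known exactly.

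Now suppose that there are many planners, that their consumption is random and varies over many orders of magnitude, and that a good strategy makes millions of runs. We cannot say in advance which runs will be the large ones. A run that dominates the account at one moment may be negligible later, and different runs may dominate different resources. The question is whether a bounded number of exact entries is still enough.

## 3 Problem Statement

Inequalities between vectors are coordinatewise. For a number $B$, the inequality $x\le B$ means that every coordinate of $x$ is at most $B$. Numbers are written in binary, distributions are lists of outcomes with positive rational probabilities, and $N\ge2$ is the input length.

### 3.1 Generate-and-Test Problems

An instance consists of methods $M_i$, a budget $\bar r\in\mathbb Z_{\ge0}^d$, an alternative cost $Cost^{Alt}$, and a step limit $K$. A run of $M_i$ has expected deliberation cost $\kappa_i\ge0$. It consumes a random vector $W_i\in\mathbb Z_{\ge0}^d$ and produces a solution with random execution cost $X_i\ge0$.

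Methods may be repeated, and different runs are mutually independent. Within one run, $X_i$ and the coordinates of $W_i$ may have any joint distribution.

A run that takes the total consumption over the budget in some coordinate is paid for in full, produces no solution, and ends deliberation. When deliberation ends, the cheapest known solution is executed, with $Cost^{Alt}$ always available. If $K=\infty$, optimal values are understood as limits over finite $K$.

**Definition 3.1** *The saving of a strategy is $Cost^{Alt}$ minus its expected total cost of deliberation and execution.*

A strategy is computationally-optimal in the sense of [7] exactly when it maximizes the saving. We measure error relative to the saving, since Section 7 shows that the total cost is NP-hard to approximate within any constant factor.

### 3.2 Resource Processes

**Definition 3.2** *A resource process has finitely many states, an initial state $s_0$, and finitely many actions at each state. Each action $a$ has a distribution over outcomes $(s',w)$, where $s'$ is a state and $w\in\mathbb Z_{\ge0}^d$, and a gain function $\gamma_a:\mathbb Z_{\ge0}^d\to\mathbb Q_{\ge0}$. The consumption $x$ starts at $0$. Executing $a$ earns $\gamma_a(x)$, draws an outcome $(s',w)$, moves to $s'$, and adds $w$ to $x$.*

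Strategies may use randomization and the whole history, and may halt at any time. The gain functions are computable in polynomial time, or are given by an oracle whose answers have polynomial length.

**Assumption 1** *Each $\gamma_a$ is nonincreasing, and $\gamma_a(x)=0$ unless $x\le B$, where the integer $B\ge1$ is part of the input.*

We increase $B$ if necessary so that every listed vector satisfies $w\le B$.

**Assumption 2** *Steps are optional. Any action may be rehearsed instead of executed. A rehearsal draws an outcome $(s',w)$ from the same distribution and moves to $s'$, but earns nothing and leaves $x$ unchanged.*

In applications, a rehearsal is either a sample that the controller draws privately or the rejection of a request.

**Assumption 3** *Every action has an outcome with $w\ne0$.*

Assumption 3 only serves to keep values finite. It holds whenever one resource counts the executed steps. We write $OPT$ for the supremum of the expected total gain over all strategies.

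## 4 Strategies with a Compressed Ledger

Fix $\varepsilon\in(0,1)$, and let $\eta=2^{-n}$ be the power of two in $(\varepsilon/16,\varepsilon/8]$. Set

$$\lambda=8d,\qquad k=\frac{\lambda}{\eta},\qquad \Lambda=\frac{4d}{\eta^2},\qquad \theta=\frac1{4\Lambda},\qquad I=\lceil\log_2 3B\rceil .$$

Let $p$ be the least integer such that $\beta=2^{1-p}$ satisfies

$$8\beta d(I+1)/\theta^2\le\eta. \tag{1}$$

Let $G$ be the set of integers $m2^e$ with $0\le m<2^p$ and $e\ge0$. A nonnegative integer $z\notin G$ lies between consecutive elements $z^-<z^+$ of $G$, and $z^+-z^-\le\beta z$. For $U\in[0,1)$ define

$$\mathrm{round}(z,U)=\begin{cases}z^+&\text{if } U<(z-z^-)/(z^+-z^-),\\ z^-&\text{otherwise,}\end{cases}$$

and let $\mathrm{round}(z,U)=z$ for $z\in G$. For fixed $U$ this is nondecreasing in $z$.

If $u\in G$, $w\ge0$ is an integer and $U$ is uniform, then $u'=\mathrm{round}(u+w,U)$ satisfies

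$$u'\ge u,\qquad E(u')=u+w,\qquad \mathrm{Var}(u')\le\beta w(u+w). \tag{2}$$

The last bound holds because, for $z=u+w\notin G$, the variance is $(z-z^-)(z^+-z)$ and $z^-\ge u$.

### 4.1 Computing the Ledger Table

**Definition 4.1** *A ledger is a pair $\ell=(D,u)$. Its entries $D$ form a multiset of at most $k$ listed consumption vectors. Its counter $u\in G^d$ satisfies $u\le B$. Its reading is*

$$y(\ell)=\sum_{w\in D}w+\lfloor(1+2\theta)u\rfloor .$$

The *ledger process* has states $(s,\ell)$ and starts at $(s_0,\emptyset)$, where $\emptyset$ has no entries and a zero counter. Besides halting, it has three kinds of moves.

- **Rehearse** an action. The state $s$ changes and the ledger does not.
- **Execute** an action $a$, provided $|D|<k$. This earns $\gamma_a(y(\ell))$, draws $(s',w)$, moves to $s'$, and inserts $w$ into $D$.
- **Post** an entry $w\in D$. This removes $w$ from $D$ and replaces each $u_j$ by $\mathrm{round}(u_j+w_j,U)$, using a fresh uniform $U$. If now $u\not\le B$, the process ends.

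**Definition 4.2** *$L(s,\ell)$ is the optimal expected total gain of the ledger process from $(s,\ell)$, and $\Phi(s)=L(s,\emptyset)$.*

These values are finite. Each execution creates a nonzero entry with probability bounded away from zero, and all but at most $k$ of those entries are posted. Each such posting raises the counter with probability at least $1/(2B)$, and the counter can rise at most $dB+1$ times. The expected number of executions is therefore bounded.

A finite Markov decision process with nonnegative rewards and finite optimal values has a deterministic stationary strategy that is optimal among all strategies. The values and such a strategy can be computed by linear programming [18, Section 7.2], in time polynomial in the size of the process. This gives our table.

**Lemma 4.1** *For every ledger $\ell$, $L(s,\ell)\le\Phi(s)$. For every action at $s$, with random next state $s'$, $E(\Phi(s'))\le\Phi(s)$.*

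**Proof:** The second claim holds because the action can be rehearsed at $(s,\emptyset)$.

For the first, start at $(s,\emptyset)$ and follow an optimal strategy for $(s,\ell)$, keeping its ledger $(D,u)$ as a private shadow. The actual ledger $(D',u')$ receives only the newly created entries. Post old entries only in the shadow, and post new entries in both ledgers with the same $U$. (Showing $U$ to a strategy after it is used does not change the optimal values.)

Monotonicity of rounding preserves $D'\subseteq D$ and $u'\le u$. Every execution is thus permitted and earns at least its shadow gain, and the actual process does not end before the shadow does. ∎

### 4.2 Running the Table on Real Resources

Let $R$ be the exact sum of the vectors posted so far. Call the counter *inaccurate* if, for some $j$,

$$R_j\le2^I\quad\text{and}\quad|u_j-R_j|>\theta R_j .$$

An optimal ledger strategy could try to exploit a rare undercount in a very valuable state. We therefore need an error bound that is weighted by value.

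**Lemma 4.2** *Consider any process that starts with $u=R=0$, in which the past determines whether the next step is a posting and which vector is posted. Let $\Phi_t\ge0$ be a supermartingale, with constant $\Phi_0$, that does not change at postings. If $\tau$ is the first time at which the counter is inaccurate, then*

$$E(\Phi_\tau;\ \tau<\infty)\le\eta\,\Phi_0 .$$

**Proof:** Fix a coordinate $j$ and a scale $H=2^i$ with $0\le i\le I$. Consider

$$Z=\Phi_t\cdot\big[(u_j-R_j)^2+2\beta H(H-R_j)\big].$$

Stop $Z$ at $\tau$, or just before the first posting that would make $R_j>H$, whichever comes first.

At a posting of $w$ before stopping, we have $u_j\le2R_j$ and hence $u_j+w_j\le2H$. By (2), the square increases in expectation by at most $2\beta Hw_j$. The second term in the bracket decreases by exactly this amount. At all other steps the bracket is constant. So the stopped $Z$ is a nonnegative supermartingale with initial value $2\beta H^2\Phi_0$.

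Let $\mathcal E_{ij}$ be the event that $\tau<\infty$ and that, at time $\tau$, coordinate $j$ is inaccurate with $H/2<R_j\le H$. On this event $Z_\tau\ge\Phi_\tau\theta^2H^2/4$. Optional stopping gives

$$E(\Phi_\tau;\ \mathcal E_{ij})\le8\beta\Phi_0/\theta^2 .$$

Since $R_j=0$ implies $u_j=0$, the $d(I+1)$ events $\mathcal E_{ij}$ cover $\{\tau<\infty\}$. Summing and using (1) completes the proof. ∎

**Strategy 4.1.**

> **Init** Compute an optimal strategy for the ledger process. Set $s=s_0$, $\ell=\emptyset$, $R=0$.
>
> **Step** Make the move prescribed at $(s,\ell)$. Carry out executions and rehearsals in the resource process. When $w$ is posted, add it to $R$.
>
> **Halt** when the ledger strategy halts, the ledger process ends, or the counter becomes inaccurate.

**Theorem 4.1** *Strategy 4.1 has expected gain at least $(1-\eta)\Phi(s_0)$ in the resource process.*

**Proof:** We claim that, while the strategy is running, $R\le2B$ and $|u_j-R_j|\le\theta R_j$ for all $j$. This holds initially. After one more posting, $R\le3B\le2^I$. If the strategy continues, the counter is not inaccurate and $u\le B$. Hence the error bound holds and $R\le B/(1-\theta)\le2B$.

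It follows that $R\le(1+2\theta)u$. Since $R$ is integral, the true consumption satisfies

$$x=R+\sum_{w\in D}w\le y(\ell).$$

By Assumption 1, every execution before time $\tau$ earns at least its ledger gain.

By Lemma 4.1, $\Phi(s_t)$ is a supermartingale, and the expected ledger gain after time $\tau$ is at most $E(\Phi(s_\tau);\ \tau<\infty)$. By Lemma 4.2, this is at most $\eta\Phi(s_0)$. ∎

## 5 Near-Optimality of the Ledger

It remains to show that the ledger process can earn almost $OPT$, despite its small memory and its inflated readings.

### 5.1 Thinning a Strategy

Let $S$ be any strategy for the resource process. Number its executions $t=1,2,\dots$. Let $w_t$ be the consumption of execution $t$, let $x_t=w_1+\dots+w_t$, and let $\gamma_t$ be the gain of execution $t$, which is evaluated at $x_{t-1}$.

We construct a ledger strategy that chooses the same actions as $S$ and shows $S$ the outcomes. It privately keeps a vector $Q$ of saved resources, initially zero. Define

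$$\sigma(m)=\frac{\lambda}{k-m},\qquad 0\le m\le k-\lambda .$$

This function increases from $\eta$ to $1$. Rehearsals of $S$ are copied. Execution $t$ of $S$ is handled as follows.

1. Draw $\xi_t$ uniformly from $[0,1)$.
2. If $\xi_t<\sigma(|D|)$, *skip* the step: rehearse the action and add $w_t$ to $Q$. Otherwise execute it.
3. Post every entry $w\in D$ with $w\le Q$.

In both cases $S$ continues as if the action had been executed. Since $\sigma(k-\lambda)=1$, the ledger never holds more than $k-\lambda$ entries. For the analysis we continue the construction formally even after the counter exceeds $B$.

Execution and rehearsal have the same outcome distribution. The trajectory of $S$ can therefore be generated in advance, with its original law, independently of all the variables $\xi_t$ and $U$. **We condition on this trajectory.**

Fix $t$, and let $D,Q,R,u$ denote the values just before execution $t$ of $S$. Identify entries with their indices. Every skipped vector is at most $Q$, and $Q$ never decreases. Hence

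$$D=\{r<t:\ w_r\not\le Q\},\qquad x_{t-1}=Q+R+\sum_{r\in D}w_r . \tag{3}$$

The first lemma shows that the ledger is rarely close to full.

**Lemma 5.1** *Step $t$ is skipped with probability at most $5\eta$.*

**Proof:** Let $F=k-|D|$, so that $F\ge\lambda=k/2^n$. We first show that

$$\Pr(F\le k/2^i)\le4^{-i}\qquad(2\le i\le n). \tag{4}$$

Put $f=k/2^i$ and $g=f/d$. Both are integers. For each resource $j$, order the indices $r<t$ by decreasing $w_{rj}$, breaking ties by index. The set $D_j=\{r<t:w_{rj}>Q_j\}$ is an initial segment of this order, and $D=\bigcup_jD_j$ by (3).

Consider tuples $(a_1,\dots,a_d)$ of nonnegative multiples of $g$ with sum at most $k$. For such a tuple, let $A_j$ consist of the first $a_j$ indices in order $j$ that are not in $A_1\cup\dots\cup A_{j-1}$. Discard the tuple if there are too few indices. Let $\mathcal A$ be the family of the resulting unions $A=\bigcup_jA_j$. This family depends only on the trajectory of $S$, and

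$$|\mathcal A|\le\binom{d2^i+d}{d}\le\big(e(2^i+1)\big)^d\le2^{(i+2)d}.$$

Suppose that $F\le f$. Choose each $a_j$ in turn as the largest multiple of $g$ not exceeding $|D_j\setminus(A_1\cup\dots\cup A_{j-1})|$. Then $A_j\subseteq D_j$ and $|D_j\setminus A|<g$. Thus $D$ contains a member $A$ of $\mathcal A$ with

$$|A|\ge|D|-dg\ge k-2f .$$

Now fix any $A\in\mathcal A$ with $|A|\ge k-2f$, and list its indices as $r_0<r_1<\cdots$. Posted entries never return to the ledger. So if $A\subseteq D$, step $r_m$ was executed while the ledger held at least $m$ entries, which requires $\xi_{r_m}\ge\sigma(m)$. By independence,

$$\Pr(A\subseteq D)\le\prod_{v=2f+1}^{k}\Big(1-\frac\lambda v\Big)\le\prod_{v=2f+1}^{k}\Big(1-\frac1v\Big)^{\lambda}=\Big(\frac{2f}k\Big)^{\lambda}=2^{-8d(i-1)} .$$

A union bound gives $\Pr(F\le f)\le2^{d(10-7i)}\le4^{-i}$, which is (4).

The probability of skipping is $E(\lambda/F)=\eta E(k/F)$. Separating the case $F>k/4$ from the ranges $k/2^{i+1}<F\le k/2^i$, we obtain

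$$E(k/F)\le4+\sum_{i=2}^n2^{i+1}4^{-i}\le5 .\qquad∎$$

The second lemma shows that the saved resources are likely to be at least a fixed fraction of the posted ones.

**Lemma 5.2** *$R\le\Lambda Q$ with probability at least $1-\eta$.*

**Proof:** Fix $j$, and let $\psi(q)=\sum_{r<t}\min(w_{rj},q)$. Every posted vector is at most $Q$, so $R_j\le\psi(Q_j)$. If at most $\Lambda$ of the $w_{rj}$ are positive, then $R_j\le\Lambda Q_j$ always.

Otherwise, $\psi(q)/q$ is continuous and nonincreasing for $q>0$, exceeds $\Lambda$ near zero, and tends to zero. Choose $q>0$ with $\psi(q)=\Lambda q$. If $Q_j\ge q$, then $R_j\le\psi(Q_j)\le\Lambda Q_j$.

Every step with $\xi_r<\eta$ is skipped, so $Q_j\ge qY$, where

$$Y=\sum_{r<t}\min(w_{rj}/q,1)\,\mathbf 1\{\xi_r<\eta\}.$$

This is a sum of independent variables in $[0,1]$. Its mean is $\mu=\eta\Lambda=4d/\eta\ge2$, and its variance is at most $\mu$. Chebyshev's inequality gives $\Pr(Y<1)\le4/\mu=\eta/d$. Summing over $j$ proves the lemma. ∎

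**Theorem 5.1** *$\Phi(s_0)\ge(1-7\eta)\,OPT$.*

**Proof:** Consider a step $t$ with $\gamma_t>0$. Then $R\le x_{t-1}\le B$. Apply Lemmas 5.1 and 5.2, and Lemma 4.2 with constant weight $1$. With probability at least $1-7\eta$, step $t$ is not skipped, $R\le\Lambda Q$, and $u\le(1+\theta)R$. On this event,

$$(1+2\theta)u\le(1+4\theta)R\le R+Q .$$

By (3), $y(\ell)\le x_{t-1}$. In particular $u\le B$, and since the counter never decreases, the ledger process has not ended. The ledger strategy therefore earns at least $\gamma_t$ at this step.

All gains are nonnegative. Summing over $t$ and averaging over trajectories shows that the ledger strategy earns at least $1-7\eta$ times the expected gain of $S$. The strategy $S$ was arbitrary. ∎

The proof needs the favorable event for each step separately, and never for all steps at once. This is why $k$ does not depend on the number of steps or on the budgets.

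### 5.2 Computational Complexity

**Input:** Let $V\le N$ be the number of distinct listed consumption vectors.

**Space:** There are at most $(V+1)^k$ multisets $D$, where $k<128d/\varepsilon$. Each counter coordinate takes at most $2^p(I+1)=(N/\varepsilon)^{O(1)}$ values. The table therefore has size

$$(V+1)^{O(d/\varepsilon)}(N/\varepsilon)^{O(d)}=N^{O(d/\varepsilon)} . \tag{5}$$

**Time:** Building and solving the ledger process takes time polynomial in (5).

**Theorem 5.2** *Given a resource process satisfying Assumptions 1–3 and $\varepsilon\in(0,1)$, a deterministic algorithm computes, in time $N^{O(d/\varepsilon)}$, a number $v$ and a randomized strategy whose expected gain $J$ satisfies*

$$(1-\varepsilon)\,OPT\le v\le J\le OPT .$$

**Proof:** Use Strategy 4.1 and $v=(1-\eta)\Phi(s_0)$. The claim follows from Theorems 4.1 and 5.1, because $(1-\eta)(1-7\eta)\ge1-\varepsilon$. ∎

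## 6 K-bound and ∞-bound Strategies with Several Resources

We now return to the problem of Section 3.1.

**Theorem 6.1** *For a generate-and-test instance with $d\ge1$ resources, with $K$ in binary or $K=\infty$, a bounded randomized strategy whose saving is at least $1-\varepsilon$ times the optimal saving can be computed in time $N^{O(d/\varepsilon)}$. It uses the original budgets and makes $O(d/\varepsilon)$ table lookups between successive runs.*

**Proof:** *Finite $K$.* Add a resource with budget $K$, of which each run consumes one unit. The states are $Cost^{Alt}$ and the listed execution costs below it. At state $c$, action $i$ has outcome $(\min(c,X_i),W_i)$ and gain

$$\gamma_{c,i}(x)=\max\Big\{0,\ E\big((c-X_i)^+\,\mathbf 1\{x+W_i\le\bar r\}\big)-\kappa_i\Big\}. \tag{6}$$

With rehearsals allowed, this is a resource process satisfying Assumptions 1–3. Its gains are also nondecreasing in $c$.

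The saving of a generate-and-test strategy is the expected sum, over its runs, of the improvement in the best solution minus the deliberation cost. Given the past, each term has expectation at most (6). Hence $OPT$ is at least the optimal saving.

Next, delete from the ledger process all rehearsals and all executions that earn nothing. This does not change its optimal value. The deleted moves can be performed on a private shadow, as in Lemma 4.1. Doing so leaves the actual $c$ at least as high and the actual ledger no larger, so no later gain decreases.

Solve the restricted process and use its solution in Strategy 4.1, running the corresponding method at every execution. At each execution $x\le y(\ell)$, so $\gamma_{c,i}(x)>0$, and (6) is exactly the expected contribution of the run to the saving. Once a budget is exceeded, or $K$ runs have been made, all gains vanish and we halt. By Theorems 4.1 and 5.1, the saving is at least $(1-\varepsilon)OPT$. At most $k$ postings occur between successive runs.

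*Infinite $K$.* Let $m$ be the number of states and $p_0$ the least listed probability. For any finite step limit, some optimal strategy never starts a run that cannot improve the best solution, because such a run can be simulated privately. Each of its runs improves the solution with probability at least $p_0$, so it makes at most $m/p_0$ runs in expectation.

Cut this strategy off after $K_0=\lceil2m/(\varepsilon p_0)\rceil$ runs. The cutoff takes effect with probability at most $\varepsilon/2$. The expected saving of any continuation is at most the optimal saving, since that continuation could be imitated from the start. So the limit $K_0$ loses at most a fraction $\varepsilon/2$ of the optimum. Apply the finite case with $K_0$ and $\varepsilon/2$. The number of distinct consumption vectors is unchanged, so (5) gives the stated time. ∎

The same construction applies to other sequential packing problems.

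**Corollary 6.1** *With $d$ exact budgets, nonnegative rewards and listed distributions, a $1-\varepsilon$ fraction of the optimal expected reward can be obtained in time $N^{O(d/\varepsilon)}$ in each of the following problems.*

1. *Repeatable actions, with independent runs and jointly random reward and consumption, are taken until a budget is exceeded or a binary horizon is reached. This is bandits with knapsacks [1] with known distributions.*
2. *Independent items of the same kind are offered in a fixed order. Each may be tried once or passed over, and exceeding a budget ends the process.*
3. *Requests follow an observed finite Markov chain over a unary horizon. Each shows its reward and consumption, and may be rejected or, if it fits, accepted.*

**Proof:** Take as states a single state, the position in the order, and the pair of period and chain state, respectively. Let $\gamma_a(x)$ be the expected reward counted on the event $x+w\le\bar r$. Add a resource that counts executions, with the horizon or the number of items as its budget.

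Every policy for the original problem is then a strategy for the resource process with the same expected reward. Conversely, implement rehearsals, and executions with zero gain, by private sampling, passing over, or rejection. The true consumption never exceeds $x$, so the true expected reward is at least the expected gain. Theorem 5.2 applies. ∎

## 7 Limits on Faster Algorithms

The exponent in Theorem 5.2 is optimal up to a constant factor, without any complexity assumption.

**Theorem 7.1** *Fix $d\ge2$ and $\varepsilon=1/(5m)$ for an integer $m\ge1$. Suppose that an algorithm accesses the gains of a resource process only through an oracle and, with probability at least $2/3$, returns a number in $[(1-\varepsilon)OPT,\ OPT]$. Then it makes at least $N^{d/(20\varepsilon)-o(1)}$ queries in the worst case.*

**Proof:** Form $g=\lfloor d/2\rfloor$ disjoint pairs of resources, and put $h=\lceil g/2\rceil$. For a large integer $b$, let $A=b^m$ and $B=mA$.

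The states form a chain with $m$ stages for each pair. At stage $i\in\{0,\dots,m-1\}$ of a pair, there is one action for each digit $z\in\{0,\dots,b-1\}$. It consumes $(zb^i,\ A-zb^i)$ from that pair and earns $1$ if $x\le B$. After all the stages, one final action consumes a unit of some resource and earns $gm$ if $x\in T$, for a downward closed set $T$.

Call a pair *short* at $x$ if its two coordinates sum to less than $mA$. Let $T_0$ be the set of $x\le B$ at which at least $h$ pairs are short. For a sequence $\mathbf z$ of $gm$ digits, let $x(\mathbf z)$ be the consumption of executing all of them, and let $T_{\mathbf z}=T_0\cup\{x:x\le x(\mathbf z)\}$.

With $T=T_{\mathbf z}$ we have $OPT=2gm$. With $T=T_0$, the final gain requires rehearsing at least $h$ stages, so

$$OPT\le2gm-h<(1-\varepsilon)\,2gm .$$

The algorithm must distinguish these cases. A query $x$ does so only if $x\notin T_0$ and $x\le x(\mathbf z)$. Then at least $g-h+1\ge d/4$ pairs are not short at $x$. On each of them $x$ must equal $x(\mathbf z)$, which determines that pair's $m$ digits.

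A fixed query thus succeeds for at most a fraction $b^{-md/4}$ of the sequences $\mathbf z$. Choosing $\mathbf z$ uniformly shows that at least $b^{md/4}/3$ queries are needed. Finally, $N=O(b\log b)$ and $md/4=d/(20\varepsilon)$. ∎

For explicitly given instances, we adapt the standard reductions for two-dimensional knapsack [13, 15].

**Theorem 7.2** *The following hold with two resources and deterministic consumption.*

1. *The optimal saving cannot be approximated within a factor $1-\varepsilon$ in time polynomial in $N$ and $1/\varepsilon$ unless P = NP. It cannot be so approximated in time $f(\varepsilon)N^{o(1/\varepsilon)}$ unless the Exponential Time Hypothesis (ETH) fails.*
2. *Approximating the optimal total cost within any constant factor is NP-hard.*
3. *For resource processes without rehearsals, distinguishing $OPT=0$ from $OPT=1$ is NP-hard.*

**Proof:** Take a Subset Sum instance with $\nu$ numbers of total $\Sigma$ and target $t\le\Sigma$. Divide the numbers into $m\ge2$ groups of size at most $\lceil\nu/m\rceil$, and put $Z=m\Sigma+1$. Give a subset of group $i\in\{0,\dots,m-1\}$ with sum $a$ the label $a+Z(m+1)^i$. Put $T=t+Z\sum_i(m+1)^i$. Comparing digits shows that $m$ labels, with repetition allowed, can sum to $T$ exactly when the instance is solvable.

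Let $A$ exceed $T$ and all the labels. For each label $b$, create a method with no deliberation cost that consumes $(b,A-b)$. Let the budget be $(T,mA-T)$. At most $m$ runs can be completed, and $m$ can be completed exactly when the instance is solvable.

Let $Cost^{Alt}=1$, and let every run return cost $0$ with probability $q$ and cost $1$ otherwise. The optimal total cost is $(1-q)^m$ for solvable instances and at least $(1-q)^{m-1}$ for the others.

For $q=1/m$, the savings differ by more than $1/(3m)$, so $\varepsilon=1/(3m)$ decides the instance. Taking $m=\nu$ proves the first half of (1). For constant $m$ we have $N\le2^{\nu/m}\mathrm{poly}(\nu)$ when the numbers have $O(\nu)$ bits. An algorithm as in the second half would then solve such instances in time $O(2^{\delta\nu})$ for every $\delta>0$. This contradicts ETH, by the sparsification lemma [12] and the usual reduction from 3-SAT.

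For (2), take $m=\nu$ and $q$ close to $1$.

For (3), take $m=\nu$ and a chain of $m$ states, each offering all the labels as actions with zero gain. Follow it by one action that earns $1$ if $x\le(T,mA-T)$ and $0$ otherwise. ∎

## 8 Related Work

Einav and Fehling [7] introduced the generate-and-test model and gave its exact pseudopolynomial solution. Haase and Kiefer [10] show that exact budget questions for general Markov decision processes are PSPACE-hard even with one resource.

Frieze and Clarke [8] approximate deterministic multidimensional knapsack by guessing the most profitable items and solving a linear program for the rest. Our exact entries play a role similar to their guessed items, but they are selected by realized size and change during the process. Doron-Arad, Kulik and Manurangsi [6] show that, under Gap-ETH, the deterministic exponent $d/\varepsilon$ is optimal up to polylogarithmic factors.

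Dean, Goemans and Vondrák [4, 5] study adaptive stochastic knapsack and packing with items that are used once, obtaining ratios that depend on the dimension. Bhalgat, Goel and Khanna [2] and Li and Yuan [16] obtain approximation schemes for stochastic knapsack when the capacity is enlarged by a factor $1+\varepsilon$. Fu, Li and Xu [9] give a scheme for a class of stochastic dynamic programs with a constant number of internal states. Badanidiyuru, Kleinberg and Slivkins [1] use linear relaxations that become accurate when the budgets are large compared with a single expenditure.

The closest results with exact budgets concern one resource. Halman et al. [11] give fully polynomial schemes for monotone dynamic programs with a scalar state, including ordered stochastic knapsack. Jiang and Zhao [14] give one for the covering version of unbounded stochastic knapsack and ask for a scheme for the maximization version. Our contribution is the passage to any fixed number of resources, where Theorem 7.2 excludes a fully polynomial scheme unless P = NP.

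Several ingredients have earlier sources. The counter is a variant of Morris's approximate counter [17]. Simulating a trial instead of performing it, and discarding items at random to create slack, are common devices in stochastic packing. The intuition for Lemma 5.1 comes from Clarkson's sampling argument [3], by which a sample taken at rate $\eta$ leaves about $d/\eta$ violators in dimension $d$. We make the sampling rate rise as the ledger fills, which turns that expectation into a hard bound on memory.

## 9 Summary and Future Work

We have shown that near-optimal deliberation with independent, repeatable methods can be planned in polynomial time for any fixed accuracy and any fixed number of hard budgets. The table is indexed by the best known cost, $O(d/\varepsilon)$ exact expenditures and one approximate counter per resource. The construction applies to all resource processes satisfying Assumptions 1–3, and for that class its exponent is optimal up to a constant factor in the oracle model when $d\ge2$.

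The constants in our bound are large, and a practical algorithm would need a sharper analysis. Two other questions remain. One is whether a similar scheme exists for several resources when each method may be used only once and the strategy chooses the order. The other is which dependencies among methods still permit one, given that Theorem 7.2 rules out dropping Assumption 2 altogether.

## References

[1] A. Badanidiyuru, R. Kleinberg and A. Slivkins. Bandits with knapsacks. *Journal of the ACM* 65(3), 2018.

[2] A. Bhalgat, A. Goel and S. Khanna. Improved approximation results for stochastic knapsack problems. *SODA*, 2011.

[3] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42(2), 1995.

[4] B. C. Dean, M. X. Goemans and J. Vondrák. Adaptivity and approximation for stochastic packing problems. *SODA*, 2005.

[5] B. C. Dean, M. X. Goemans and J. Vondrák. Approximating the stochastic knapsack problem: the benefit of adaptivity. *Mathematics of Operations Research* 33(4), 2008.

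[6] I. Doron-Arad, A. Kulik and P. Manurangsi. Fine grained lower bounds for multidimensional knapsack. arXiv preprint, 2024.

[7] D. Einav and M. R. Fehling. Computationally-optimal real-resource strategies for independent, uninterruptible methods. *Uncertainty in Artificial Intelligence*, 1990. Posted on arXiv in 2013.

[8] A. M. Frieze and M. R. B. Clarke. Approximation algorithms for the m-dimensional 0–1 knapsack problem: worst-case and probabilistic analyses. *European Journal of Operational Research* 15, 1984.

[9] H. Fu, J. Li and P. Xu. A PTAS for a class of stochastic dynamic programs. *ICALP*, 2018.

[10] C. Haase and S. Kiefer. The odds of staying on budget. *ICALP*, 2015. arXiv:1409.8228.

[11] N. Halman, D. Klabjan, C.-L. Li, J. Orlin and D. Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics* 28(4), 2014.

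[12] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4), 2001.

[13] K. Jansen, F. Land and K. Land. Bounding the running time of algorithms for scheduling and packing problems. *SIAM Journal on Discrete Mathematics* 30(1), 2016.

[14] Z. Jiang and H. Zhao. An FPTAS for stochastic unbounded min-knapsack problem. arXiv:1903.00547, 2019.

[15] A. Kulik and H. Shachnai. There is no EPTAS for two-dimensional knapsack. *Information Processing Letters* 110(16), 2010.

[16] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. *STOC*, 2013.

[17] R. Morris. Counting large numbers of events in small registers. *Communications of the ACM* 21(10), 1978.

[18] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
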